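# Robust Sensorless Torque Control of a Loaded Induction Motor with No Mechanical Model: Impossible Deterministically, Possible with Random Masked Injection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study torque control of an induction motor with linear magnetics from stator currents alone, treating the rotor speed as an unknown bounded input. Solvability turns out to depend on whether the controller may use random numbers.

Given a positive torque level and a current limit, there are bounds on speed and acceleration within which every deterministic controller can be defeated. Even if the motor is known exactly, a voltage error of order $1/t$ makes the controller lose the torque level or reach the current limit infinitely often.

We then construct a finite-dimensional controller-observer that modulates the flux with arbitrarily small random pulses, masked from the torque. It uses the leakage inductance and an ideal sliding-mode current loop. For both resistances and the magnetizing inductance, only bounds are known. We assume that the torque reference is bounded, Lipschitz and recurrently away from zero, and that the load reacts to the drive only through the torque and the speed estimate, with bounded gain. From every initial condition, and for disturbances of size $o(1/\log t)$, the errors in torque, flux, speed and parameters tend to zero almost surely. Without disturbances they vanish in finite time. Standstill, reversals and zero stator frequency are allowed.

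**Keywords:** Sensorless Control · Input and Excitation Design · Adaptive Control · Randomized Algorithms · Induction Motors

## 1 Introduction

A sensorless drive must deliver a requested torque using only electrical measurements. Its resistances change with temperature, and its designer usually knows little about the load.

Bosso, Tilli and Conficoni [1] formulated this task as a *mixed controller-observer problem*. The speed is an unknown input, and the controller must create the excitation needed for identification without disturbing the torque. For permanent magnet synchronous machines (PMSMs) with speed bounded away from zero, they obtained regional practical stability by injecting a sinusoid in the current direction that produces no torque. They left open:

- the relaxation of the speed assumption, and the interconnection with the speed loop;
- the treatment of other classes of motors.

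We address these questions for the induction motor. Its loss of observability at zero stator frequency is classical [2], [3], and indistinguishable trajectories are studied in [4]. Signal injection can restore observability when it is combined with magnetic saturation [5]. Varying the flux is an established way to identify the rotor resistance [6] and to avoid zero frequency [7].

The stability results closest to our problem are the following. The controller of [8] adapts to the rotor resistance and the load torque, locally, using a mechanical model and persistency of excitation. The observers of [9] adapt the stator resistance and are analyzed locally. The observer of [10] is global and estimates the rotor resistance. It assumes a known stator resistance, a constant load and an excitation condition on the trajectory, and its use in closed loop is left open. We know of no result that covers every bounded speed signal.

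We prove two theorems.

- **No deterministic design covers every speed signal** (Theorem 1). This includes every deterministic injection and every rule for avoiding zero frequency. If the admissible speeds and accelerations are large enough, a current-limited controller cannot even keep the torque above a given positive level in the presence of a vanishing voltage error.
- **Random masked injection does** (Theorem 2). Suppose that the torque reference is recurrently nonzero and the mechanical side has bounded gain. Then one obtains global almost sure convergence under disturbances of size $o(1/\log t)$, with three unknown electrical parameters and no excitation condition on the speed.

The masking idea of [1] has a second role here. To hide an estimation error, the speed must follow the injected signal. A signal that does not appear in the torque cannot be sensed by the load, and a random signal cannot be predicted by it.

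Random inputs have been used against arbitrary noise in regression [11] and against stealthy attacks in dynamic watermarking [12]. Eliminating the speed through the flux modulus is also known; see [10]. Our dimension count is in the spirit of [13]. The new steps are the construction in Theorem 1 and the identifiability argument of Lemma 3, which continues a small pulse analytically to one that would demagnetize the motor.

Section 2 collects preliminaries, and Section 3 states the problem. Section 4 proves the impossibility result. Section 5 presents and analyzes the randomized scheme. Section 6 discusses its limits.

## 2 Notation and Useful Results

### 2.1 Notation

We identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $j$, and write $v\cdot w=\operatorname{Re}(\bar vw)$ and $v\times w=\operatorname{Im}(\bar vw)$. The norms $\|\cdot\|_p$ refer to the time interval under discussion. The set of positive semidefinite $16\times16$ matrices is $\mathbb S_+$, and $|w|_G=(w^TGw)^{1/2}$. Discontinuous feedback is understood in the sense of Filippov. Relations involving derivatives hold almost everywhere. The constant $C$ may change from line to line.

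### 2.2 A Uniform Margin

**Lemma 1.** *Let $\mathcal D$ and $\Xi$ be compact metric spaces and $\xi$ a random element of $\Xi$. Let $G^0:\mathcal D\times\Xi\to\mathbb S_+$ be continuous and $\Gamma:\mathbb S_+\to[0,\infty)$ lower semicontinuous. Suppose that $\Gamma(G^0(\mathfrak d,\xi))>0$ almost surely, for each $\mathfrak d\in\mathcal D$. Then there is $\gamma>0$ such that, for each $\mathfrak d$, with probability greater than $1/2$,*

$$\Gamma(G)>\gamma\quad\text{for all }G\in\mathbb S_+\text{ with }|G-G^0(\mathfrak d,\xi)|\le\gamma .$$

*Proof.* Let $U_n$ be the set of pairs $(\mathfrak d,\xi)$ having this property for $\gamma=1/n$. By lower semicontinuity and compactness of closed balls, the sets $U_n$ are open and increase to $\{\Gamma\circ G^0>0\}$. By Fatou's lemma, the functions $\mathfrak d\mapsto\mathbb P((\mathfrak d,\xi)\in U_n)$ are lower semicontinuous. They increase pointwise to $1$. The sets where they exceed $1/2$ therefore form an increasing open cover of $\mathcal D$, and one of them equals $\mathcal D$. ∎

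## 3 Model Formulation and Problem Statement

With linear magnetics, the induction motor in the stator frame is described by

$$L\frac{di}{dt}+\dot\psi=u-Ri+d_s,\qquad \dot\psi=A\psi+\rho i+d_r,\qquad A=-\alpha+j\omega .\tag{1}$$

Here $u$ and $i$ are the stator voltage and current, $\psi$ is the rotor flux, and $\omega$ is the electrical rotor speed. The parameters are the leakage inductance $L$, the stator resistance $R$, the rotor resistance $\rho$ and the magnetizing inductance $\rho/\alpha$. The disturbance $d_s$ is a voltage error, and $d_r$ is an error in the rotor equation. Up to a known factor, the torque is

$$T=\psi\times i .$$

Setting $\alpha=\rho=0$ gives the PMSM of [1].

Without disturbances, writing $\psi=re^{j\vartheta}$, we have

$$i=\Big(v+j\frac Tr\Big)e^{j\vartheta},\qquad v=\frac{\dot r+\alpha r}{\rho},\qquad \dot\vartheta=\omega+\frac{\rho T}{r^2}.\tag{2}$$

Thus the modulus $r$ can be varied freely at a prescribed torque. Let $T^*$ denote the torque reference.

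**Assumption 1.** *The following hold, with known constants.*

a) *The speed is measurable and $|\omega|\le\bar\omega$.*

b) *The reference satisfies $|T^*|\le\bar T$ and is $\bar T_1$-Lipschitz. Every closed interval of length $H_0$ contains a time at which $|T^*|\ge\tau_0>0$.*

c) *The quantities $i,u,T^*,L$ are available. The unknown vector $\theta=(R,\alpha,\rho)$ lies in a compact box $\Theta\subset\mathbb R_{>0}^3$, whose endpoints carry subscripts $\pm$.*

We also assume $|d_s|+|d_r|\le\nu(t)$, where $\nu\le1$ is a nonincreasing deterministic function.

Since the controller will be random, we must say how the speed may depend on it. Exogenous signals are fixed in advance, and each random number is independent of everything that precedes its drawing. Let $\hat\omega$ be the speed estimate supplied to an outer speed controller, if there is one.

**Assumption 2.** *For each $H>0$ there is a known $\ell\ge0$ with the following property. At any time $t_0$, the past and the exogenous signals determine a pair $(\omega^0,T^0)$ on $[t_0,t_0+H]$ that satisfies Assumption 1 a), b) there, and on this interval*

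$$\|\omega-\omega^0\|_1+\|T^*-T^0\|_1\le\ell\big(\|T-T^*\|_1+\|\hat\omega-\omega\|_1\big).\tag{3}$$

If $\omega$ and $T^*$ are arbitrary functions of time, as in [1], this holds with $\ell=0$. More generally, suppose that the load and the speed controller form a Lipschitz system with inputs $(T,\hat\omega)$, and that $(\omega,T^*)$ is a Lipschitz function of its state. Let $(\omega^0,T^0)$ be its response with an ideal sensored drive, that is, with $T=T^*$ and $\hat\omega=\omega$. Then (3) follows from Gronwall's inequality. The bounds of Assumption 1 remain hypotheses on that system.

The mixed controller-observer problem is to obtain $T-T^*\to0$ with bounded current, and to reconstruct $\psi$, $\omega$ and $\theta$.

## 4 The Deterministic Obstruction

A *deterministic controller* is any causal map from $i(\cdot)$ to $u(\cdot)$. It may be time-varying, discontinuous or infinite-dimensional, and it may know $\theta$, $\nu$ and the initial state. We require only well-posedness: the loop has forward complete solutions when $\omega$ and $d_s$ are bounded and are generated, piecewise in time, by Lipschitz systems driven by $i$.

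**Theorem 1.** *Fix a motor and numbers $\tau,\bar I>0$. There are $\bar\omega,M,C>0$ with the following property. Let $\nu:[0,\infty)\to(0,1]$ be $\mathcal C^1$, with $-\nu\le\dot\nu\le0$ and $\int_0^\infty\nu=\infty$. For every deterministic controller and initial state, there is a closed-loop trajectory of (1) with*

$$|\omega|\le\bar\omega,\qquad|\dot\omega|\le M,\qquad|d_s|\le\nu,\qquad d_r=0,$$

*on which $T\le\tau$ or $|i|\ge\bar I$ at arbitrarily large times.*

*If $\nu$ is constant and eventually $|i|<\bar I$ on this trajectory, then every sufficiently late interval of length $C/\nu$ contains a time with $T\le\tau$.*

*Proof.* Call a state *bad* if $T\le\tau$ or $|i|\ge\bar I$. Put $P=(\rho\bar I+1)/\alpha$ and $\mu=\tau/(2\bar I)$. For any speed,

$$\tfrac d{dt}|\psi|\le-\alpha|\psi|+\rho|i|.$$

Hence, while $|i|\le\bar I$, the disc $|\psi|\le P$ is invariant and is reached in finite time. All constants below depend only on the motor, $\tau$ and $\bar I$.

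We construct the trajectory in rounds. A round begins at a time $t_0$ with $\omega=0$ and $|\psi|\le P$. We run the closed loop with $d_s=0$, together with a second copy

$$\dot\psi'=(-\alpha+j\omega')\psi'+\rho i,\qquad\psi'(t_0)=\psi(t_0).$$

Let $\chi=\psi'-\psi$. The second copy solves (1) with the same $u$ and $i$, and with $d_s=\dot\chi$. So both copies are closed-loop trajectories. We stop as soon as either is bad. Until then, $2\mu\le|\psi|,|\psi'|\le P$.

*Step 1: separating the copies.* On $[t_0,t_1]$, with $t_1=t_0+s$, set

$$\omega=0,\qquad\omega'=\epsilon\,\nu(t_0)\sin^2\big(\pi(t-t_0)/s\big),$$

where $\epsilon,s\in(0,1]$. Choose $s$ so small that both fluxes stay within $\mu/4$ of $\psi(t_0)$.

Since $\dot\chi=-\alpha\chi+j\omega'\psi'$, we have $\chi(t_1)=j\Lambda\psi_{\rm av}$. Here $\psi_{\rm av}$ is a weighted average of $\psi'$, and $\Lambda$ is a fixed positive multiple of $\epsilon\nu(t_0)$. Rotate the coordinates so that $\psi_{\rm av}$ lies on the positive imaginary axis. Then $\chi(t_1)$ is real, $|\chi(t_1)|$ is comparable to $\epsilon\nu(t_0)$, and $\operatorname{Im}\psi(t_1)\ge\mu$.

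*Step 2: increasing the separation.* Write $\psi=a+jb$, $a'=\operatorname{Re}\psi'$ and $i=i_1+ji_2$. For $t\ge t_1$, set

$$\omega=\frac{\beta a'}b,\qquad\omega'=\frac{\beta a}b,\qquad
\beta=\alpha\min\Big\{1,\frac{t-t_1}{s_1}\Big\}\Big(1+\frac{\nu}{\nu+\alpha|\chi|}\Big),$$

where $s_1=\min\{1,\mu/(2\alpha\mu+2\rho\bar I)\}$. Both speeds start from zero. Because $\omega a=\omega'a'$, the difference $\chi$ stays real, and

$$\dot\chi=(\beta-\alpha)\chi,\qquad\dot b=-\alpha b+\beta\frac{aa'}b+\rho i_2 .\tag{4}$$

On $[t_1,t_1+s_1]$ we have $|\dot\chi|\le\alpha|\chi|$, so $|\chi|$ remains comparable to $\epsilon\nu(t_0)$. Also $\nu\ge e^{-2}\nu(t_0)$ on $[t_0,t_1+s_1]$. We can therefore fix $\epsilon$ so that $|\dot\chi|\le\nu$ on this whole interval.

Afterwards $|\chi|$ increases while $\nu$ does not. Consequently, for some constant $c_1>0$,

$$c_1\nu\le\frac d{dt}|\chi|=\frac{\alpha|\chi|\,\nu}{\nu+\alpha|\chi|}\le\nu .\tag{5}$$

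*Step 3: bounding the speeds.* As neither copy is bad,

$$ai_2-bi_1>\tau,\qquad a'i_2-bi_1>\tau .$$

If $0<b\le\mu$, then $|bi_1|\le\tau/2$. So both $ai_2$ and $a'i_2$ exceed $\tau/2$, which gives $aa'\ge\mu^2$. By (4),

$$\dot b\ge\beta\mu^2/b-\alpha\mu-\rho\bar I\qquad\text{when }0<b\le\mu .$$

It follows that $b\ge\mu/2$ up to time $t_1+s_1$. From then on $\beta\ge\alpha$, and hence

$$b\ge\min\Big\{\frac\mu2,\frac{\alpha\mu^2}{\alpha\mu+\rho\bar I}\Big\}.$$

The speeds are thus bounded, and so are $\dot a,\dot a',\dot b$. The logarithmic derivative of $|\chi|/\nu$ is at most $\alpha+1$ in modulus, so $\dot\beta$ is bounded too. This gives $\bar\omega$ and $M$, and we take $M\ge\bar\omega$.

*Step 4: repetition.* Since $|\chi|\le2P$, (5) forces the round to end in finite time. For constant $\nu$ it ends within $C/\nu$.

Keep the copy that became bad. Set $d_s=0$, bring its speed to zero in one time unit, and wait until $|\psi|\le P$. Then begin another round. If some wait never ends, $|i|\ge\bar I$ at arbitrarily large times. Otherwise there are infinitely many rounds, each ending in a bad state. If eventually $|i|<\bar I$, then eventually no waiting is needed, which proves the last claim. ∎

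Once the controller is fixed, the constructed $\omega$ and $d_s$ are fixed functions of time. For a constant torque reference, they are thus admissible in Assumption 2 with $\ell=0$.

## 5 The Proposed Scheme

### 5.1 Current Controller and Flux Estimator

Choose a nominal flux $r_0>0$, any amplitude $\delta\in(0,r_0/3)$, and any $h>0$ with $h\bar T_1\le\tau_0/2$. Put

$$r_-=r_0-3\delta,\qquad I=\frac{\pi\delta/h+\alpha_+(r_0+\delta)}{\rho_-}+\frac{\bar T}{r_-},$$

$$h_0=\frac1{\bar\omega},\qquad r_1=\frac14\min\Big\{r_-,\ \frac{\rho_-Ih_0e^{-\alpha_+h_0}}4\Big\}.$$

The current level $I$ does not depend on $\bar\omega$.

The controller stores a piecewise constant estimate $\hat\theta\in\Theta$. Between updates it runs

$$\dot{\hat\lambda}=u-\hat Ri,\qquad\hat\psi=\hat\lambda-Li,\qquad u=-k_1e-k_2\frac e{|e|},\qquad e=i-i^*,$$

where $i^*$ is the current reference defined below. We measure the estimation error by $E=|\hat\psi-\psi|+|\hat\theta-\theta|$. By (1),

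$$\tfrac d{dt}(\hat\psi-\psi)=(R-\hat R)i-d_s .\tag{6}$$

The speed estimate is

$$\hat\omega=\frac d{dt}\arg\hat\psi-\hat\rho\,\frac{\hat\psi\times i}{|\hat\psi|^2}$$

when $|\hat\psi|\ge r_-$, and zero otherwise. Its integral is available without differentiation, like the output of an incremental encoder.

**Windows.** Normal operation consists of windows $k=0,1,\dots$, each of length $H=Nh$. At the start of a window, draw $\xi_0,\dots,\xi_{N-1}$ independently and uniformly from $[-\delta,\delta]$. With time counted from that start, set

$$r^*(lh+s)=r_0+\xi_l\phi(s),\qquad\phi(s)=\sin^2(\pi s/h),\qquad0\le s\le h,$$

$$i^*=\Big(\frac{\dot r^*+\hat\alpha r^*}{\hat\rho}+\frac{jT^*}{\max\{|\hat\psi|,r_-\}}\Big)\frac{\hat\psi}{\max\{|\hat\psi|,r_1\}} .\tag{7}$$

This reference satisfies $|i^*|\le I$ and is globally Lipschitz in $(t,\hat\psi,\hat\theta,T^*)$.

**Restarts.** A restart may be inserted before a window. It interrupts torque production and has three steps.

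1. Twice in succession, hold $i^*=0$ for a time $D\ge\max\{2,h\}$, and then apply $i^*=I\sin^2(\pi s/h_0)$ for $0\le s\le h_0$.
2. Update the estimates from these data, as described in Section 5.2.
3. Apply (7) with $r^*=r_0$ for a time $H$.

**Lemma 2.** *There are $k_1$ and $\Psi\ge r_0+\delta$, independent of $N$ and $D$, with the following property. For each $\eta\in(0,h)$ there is $k_2$ such that, after a time $t_b$ depending only on a bound for the initial motor state:*

- *$|\psi|,|i|,|e|\le\Psi$;*
- *between jumps of $i^*$, the error $|e|$ is nonincreasing and reaches zero within time $\eta$.*

*Proof.* By (6), $\dot{\hat\psi}$ does not contain $u$. Hence $|di^*/dt|\le C(1+|\psi|+|e|)$ between jumps. Where $e\neq0$, this gives

$$L\tfrac d{dt}|e|\le-k_1|e|-k_2+C_0(1+|\psi|+|e|),$$

with $C_0$ independent of $k_1,k_2,N,D$. Moreover,

$$\tfrac d{dt}|\psi|\le-\alpha_-|\psi|+\rho_+(I+|e|)+1 .$$

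For large $k_1$, the function $V=L|e|+2C_0|\psi|/\alpha_-$ satisfies $\dot V\le-c_2V+C$, with $c_2>0$ and $C$ independent of $k_2\ge0$. The jumps of $V$ are at most $2LI$ and are at least $h$ apart. This yields $\Psi$ and $t_b$.

Finally, take $k_2=C_0(1+2\Psi)+L\Psi/\eta$. After $t_b$ we then have $\frac d{dt}|e|\le-\Psi/\eta$ whenever $e\ne0$. ∎

Fix $N$ so that

$$N\ge16\lceil H_0/h\rceil,\qquad e^{-\alpha_-H}\Psi\le\delta/4 .\tag{8}$$

By Assumption 1 b) and the choice of $h$, every window then contains at least 16 pulses that begin with $T^*\ne0$. We call them *loaded*.

### 5.2 A Speed-Free Residual and the Update Rule

Count time from the start of a window or restart, and define the measured signals

$$p(t)=\int_0^tu\,ds-L\big(i(t)-i(0)\big),\qquad q(t)=\int_0^ti\,ds .$$

A *candidate* is a point $x=(\zeta,R',\alpha',\rho')$ of the compact convex set $X=\{|\zeta|\le\Psi\}\times\Theta\subset\mathbb R^5$. Its flux and its residual are

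$$\psi_x=\zeta+p-R'q,\qquad y_x(t)=\frac{|\psi_x(t)|^2-|\zeta|^2}2+\int_0^t\big(\alpha'|\psi_x|^2-\rho'\psi_x\cdot i\big)ds .$$

The true candidate $x^*=(\psi(0),\theta)$ belongs to $X$ after $t_b$. Its flux is $\psi_{x^*}=\psi-\int_0^td_s$. Since $\psi\cdot j\omega\psi=0$, its residual is zero in the absence of disturbances. In general $\|y_{x^*}\|_\infty\le C\nu$, where $\nu$ is evaluated at the start of the interval and $C$ depends on the interval's length.

Expanding the squares gives $y_x=\Pi(x)^TF$, with $\Pi:\mathbb R^5\to\mathbb R^{16}$ polynomial. The entries of $F$ are:

- the seven signals $p_1,p_2,q_1,q_2,|p|^2,p\cdot q,|q|^2$;
- their seven integrals;
- $t$ and $\int_0^tp\cdot i$.

The coefficient of $|p|^2$ is $1/2$, so $\Pi$ never vanishes. With $G=\int FF^Tdt$ we have $\|y_x\|_2=|\Pi(x)|_G$. Only finitely many integrators are therefore needed.

Let $x^\circ$ be the lexicographically first minimizer of $|\Pi(x)|_G$ on $X$. An *update* replaces $\hat\theta$ by the parameters of $x^\circ$, and $\hat\psi$ by the current value of $\psi_{x^\circ}$. In a restart the update is always made. A window ends with an update only if it is *accepted*, meaning that

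$$|\Pi(x)-\Pi(x^\circ)|_G\ge\gamma|x-x^\circ|\ \ \text{for all }x\in X,\qquad\big||\psi_{x^\circ}(H)|-r_0\big|\le\delta/2 .\tag{9}$$

The constant $\gamma>0$ is fixed in Lemma 4.

Let $m_0=0$. Set $m_{k+1}=0$ if window $k$ is accepted, and $m_{k+1}=m_k+1$ otherwise. Given a sequence of positive integers $n_k$, **a restart precedes window $k$ exactly when $m_k\ge n_k$.**

For a window starting after $t_b$, the first condition in (9) implies

$$\gamma|x^\circ-x^*|\le\|y_{x^\circ}\|_2+\|y_{x^*}\|_2\le2\|y_{x^*}\|_2\le C\nu .\tag{10}$$

So an accepted update is accurate whatever the speed does. It remains to show that acceptance is likely.

### 5.3 Identifiability under Random Masked Injection

An *ideal window* has exact estimates, no disturbances and $i=i^*$. Its datum is $\mathfrak d=(x^*,\omega,T^*)$, where $||\psi(0)|-r_0|\le\delta$ and the two signals satisfy Assumption 1. The datum is fixed before $\xi$ is drawn. The trajectory is given by (2), with

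$$T=T^*,\qquad r(t)=r^*(t)+\big(|\psi(0)|-r_0\big)e^{-\alpha t}\in[r_0-2\delta,r_0+2\delta].\tag{11}$$

We must exclude both wrong candidates and infinitesimally wrong ones. They correspond to the set

$$W=\{\Pi(x):x\in X,\ x\ne x^*\}\ \cup\ \{\nabla\Pi(x^*)\tilde x:|\tilde x|=1\},$$

where $\nabla\Pi$ is the Jacobian of $\Pi$.

**Lemma 3.** *Fix a datum, a loaded pulse, the amplitudes of the preceding pulses, and $w\in W$. The set of amplitudes of this pulse for which $w^TF$ vanishes throughout the pulse has measure zero.*

*Proof.* Write $\tilde x=(\tilde\zeta,\tilde R,\tilde\alpha,\tilde\rho)\neq0$, with $\tilde x=x-x^*$ if $w=\Pi(x)$. Put $\Delta=\tilde\zeta-\tilde Rq$ and $\kappa=\tilde R+\tilde\rho$. For the two types of $w$, the derivative $f=w^T\dot F$ is, respectively,

$$f=(\psi+\Delta)\cdot\big(A\psi+\alpha'(\psi+\Delta)-\kappa i\big),\tag{12}$$

$$f=\Delta\cdot(\alpha+j\omega)\psi+\tilde\alpha r^2-\kappa rv .\tag{13}$$

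Suppose that the set in the statement has positive measure. We show that $\tilde x=0$.

*Step 1: analytic continuation.* Move the time origin to the start of the pulse, keeping the accumulated value of $q$, and call the amplitude $\xi$. Then

$$r(t;\xi)=\bar r(t)+\xi\phi(t),$$

where $\bar r>\delta$ is smooth and independent of $\xi$. We consider only times $t>0$ so small that $T^*\neq0$ on $[0,t]$ and $\frac d{ds}(\phi/\bar r)>0$ on $(0,t]$. Define

$$\xi_t=-\bar r(t)/\phi(t)<-\delta .$$

For every $\xi>\xi_t$, the function $r(\cdot;\xi)$ is positive on $[0,t]$. Formula (2) then defines $\psi$, $i$ and $q$ on this interval. They satisfy $\dot\psi=A\psi+\rho i$ and are real analytic in $\xi\in(\xi_t,\infty)$. Here we use that $\omega$ and $T^*$ do not depend on $\xi$.

By Fubini's theorem, for almost every $t$ the analytic function $f(t;\cdot)$ vanishes on a set of positive measure. For these $t$,

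$$f(t;\xi)=0\qquad\text{for all }\xi>\xi_t .\tag{14}$$

*Step 2: the demagnetizing limit.* Fix such a $t$ and let $\xi\downarrow\xi_t$. Then $r(t;\xi)\to0$, while $v(t;\xi)$ has a finite limit. Since $r(s;\xi_t)=O(t-s)$ as $s\uparrow t$, monotone convergence gives $\int_0^tr^{-2}ds\to\infty$. As $T^*$ is bounded away from zero on $[0,t]$,

$$|\vartheta(t;\xi)|\to\infty .$$

Integrating the rotor equation gives

$$\rho\big(q(t)-q(0)\big)=\psi(t)-\psi(0)-\int_0^tA\psi\,ds .$$

By dominated convergence,

$$\Delta(t;\xi)\to\Delta_t:=B+\frac{\tilde R}\rho z_t,\qquad z_t=\int_0^tA(s)\,r(s;\xi_t)\,e^{j\vartheta(s;\xi_t)}ds,$$

where $B=\Delta(0)+\tilde R\psi(0)/\rho$ does not depend on $t$.

We claim that $\Delta_t=0$. Suppose otherwise.

In case (12), the argument of $i(t;\xi)$ is continuous and unbounded as $\xi\downarrow\xi_t$, while that of $\Delta(t;\xi)$ converges. So $\Delta\cdot i=0$ along a sequence $\xi\downarrow\xi_t$. Since $\psi\cdot i=rv\to0$, we obtain $f\to\alpha'|\Delta_t|^2>0$ along this sequence. This contradicts (14).

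In case (13), dividing (14) by $r$ gives

$$\Delta\cdot(\alpha+j\omega)e^{j\vartheta}=\kappa v-\tilde\alpha r .$$

The right side converges. The left side does not, because $\alpha+j\omega(t)\ne0$ and $\vartheta$ winds indefinitely. This proves the claim.

*Step 3: small times.* We now have $B+\tilde Rz_t/\rho=0$ for almost every small $t$. As $t\downarrow0$,

$$r(ts;\xi_t)\to\bar r(0)(1-s^2)$$

uniformly in $s\in[0,1]$. Hence $\vartheta(ts;\xi_t)\to\vartheta(0)$ for each $s<1$. Since $\omega$ is bounded, it follows that $z_t\to0$ and

$$t^{-1}\operatorname{Re}\big(e^{-j\vartheta(0)}z_t\big)\to-\tfrac23\alpha\bar r(0)\ne0 .$$

The first limit gives $B=0$, and the second then gives $\tilde R=0$. Therefore $\Delta\equiv\tilde\zeta=B=0$.

Both (12) and (13) now reduce to $f=r(\tilde\alpha r-\tilde\rho v)$. Divide (14) by $r$ and let $\xi\downarrow\xi_t$ once more. We have $r\to0$ and

$$\rho v\to-\frac{\bar r^2}{\phi}\,\frac d{dt}\Big(\frac\phi{\bar r}\Big)\ne0 .$$

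Hence $\tilde\rho=0$, and then $\tilde\alpha=0$. This contradicts $\tilde x\ne0$. ∎

The large amplitudes in this proof are never applied to the motor. The next lemma excludes all of $W$ at once, with a uniform margin. Let $G^0(\mathfrak d,\xi)$ be the Gram matrix of the ideal window.

**Lemma 4.** *There is $\gamma>0$ such that, for every datum, the following holds with probability greater than $1/2$. Every $G\in\mathbb S_+$ with $|G-G^0(\mathfrak d,\xi)|\le\gamma$ satisfies the first condition in (9) at its minimizer.*

*Proof.* Let

$$K_l=\{w\in\mathbb R^{16}:w^TF=0\text{ on }[0,lh]\}.$$

These subspaces decrease with $l$, and $K_l$ depends only on $\xi_0,\dots,\xi_{l-1}$. They all contain $\Pi(x^*)\ne0$.

Suppose that pulse $l$ is loaded and $K_l\cap W\ne\emptyset$. Applying Lemma 3 to one element of this intersection shows that $\dim K_{l+1}<\dim K_l$ for almost every $\xi_l$. There are at least 16 loaded pulses, but the dimension can fall at most 15 times. Since $W$ is $\sigma$-compact, the events involved are measurable, and Fubini's theorem gives

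$$\ker G^0\cap W=K_N\cap W=\emptyset\qquad\text{almost surely.}\tag{15}$$

For $G\in\mathbb S_+$, define

$$\Gamma(G)=\min\Big|\int_0^1\nabla\Pi(x^\circ+s\sigma\tilde x)\,\tilde x\,ds\Big|_G .$$

The minimum is over all minimizers $x^\circ$ of $|\Pi|_G$ on $X$, all unit vectors $\tilde x$, and all $\sigma\ge0$ with $x^\circ+\sigma\tilde x\in X$. These constraints are closed in $(G,x^\circ,\tilde x,\sigma)$ and confine the last three variables to a fixed compact set. Thus $\Gamma$ is lower semicontinuous.

For $\sigma>0$ the integral is a difference quotient of $\Pi$. Hence $\Gamma(G)\ge\gamma$ implies the first condition in (9). Under (15), $x^*$ is the only minimizer for $G^0$. The expression being minimized is then positive both for $\sigma>0$ and for $\sigma=0$, so $\Gamma(G^0)>0$.

Give the data the topology of convergence of $x^*$ and uniform convergence of $T^*$ and $\int_0^t\omega$. They form a compact metric space by the Arzelà–Ascoli theorem. By (2), (11) and $p=\psi-\psi(0)+Rq$, the map $G^0$ is continuous. Lemma 1 now applies. ∎

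### 5.4 Perturbed Windows and Restarts

Given $\varepsilon>0$, choose $k_2$ by Lemma 2 with $\eta=\min\{\varepsilon,h/2,1\}$. Call a window *regular* if it starts after $t_b$ with

$$E\le\varepsilon,\qquad\nu\le\varepsilon,\qquad\big||\psi|-r_0\big|\le\delta .$$

**Lemma 5.** *If $\varepsilon$ is small enough, every regular window has the following properties.*

a) *Throughout the window, $||\psi|-r_0|\le3\delta$ and*

$$|T-T^*|\le C(E+|e|),\qquad|\hat\omega-\omega|\le C(E+\nu).\tag{16}$$

*At its end, $||\psi|-r_0|\le\delta$.*

b) *Conditionally on the past, it is accepted with probability at least $1/2$.*

*Proof.* The constants in this proof do not depend on $\varepsilon$, $k_2$ or $D$. By (6), $E\le C\varepsilon$ throughout the window. By Lemma 2, $\|e\|_1\le\Psi\varepsilon$. The actual flux satisfies

$$\dot\psi=A\psi+\rho i^*+\rho e+d_r .$$

Let $(\psi^{\rm id},i^{\rm id})$ be the ideal trajectory with the same initial flux and the realized $\xi$, $\omega$ and $T^*$. Since (7) is globally Lipschitz, Gronwall's inequality gives

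$$\|\psi-\psi^{\rm id}\|_\infty+\|i-i^{\rm id}\|_1\le C\varepsilon .\tag{17}$$

For small $\varepsilon$, (11) then yields $||\psi|-r_0|\le3\delta$ and $|\hat\psi|\ge r_-$. Together with (8), it also yields

$$\big||\psi(H)|-r_0\big|\le\delta/4+C\varepsilon .\tag{18}$$

Because $|\hat\psi|\ge r_-$, we have $\hat\psi\times i^*=T^*$. Hence

$$T-T^*=(\psi-\hat\psi)\times i^*+\psi\times e .$$

Also $\hat\omega=\hat\psi\times(\dot{\hat\psi}-\hat\rho i)/|\hat\psi|^2$, and (1), (6) give $\dot{\hat\psi}-\hat\rho i=A\hat\psi+O(E+\nu)$. This proves a).

By (16) and Assumption 2, the realized $(\omega,T^*)$ is within $C\varepsilon$ of $(\omega^0,T^0)$ in $L^1$. A second use of Gronwall's inequality shows that (17) also holds for the ideal window with datum $\mathfrak d^0=(x^*,\omega^0,T^0)$. The signals $p,q,F$ of the two windows are then uniformly close, so

$$|G-G^0(\mathfrak d^0,\xi)|\le C\varepsilon .$$

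The datum $\mathfrak d^0$ is determined before $\xi$ is drawn. If $C\varepsilon\le\gamma$, Lemma 4 gives the first condition in (9) with conditional probability at least $1/2$. On that event, (10) gives $|\psi_{x^\circ}(H)-\psi(H)|\le C\varepsilon$. For small $\varepsilon$, (18) then gives the second condition. ∎

**Lemma 6.** *For every sufficiently small $\varepsilon$, there are $D$ and $\nu_0>0$ with the following property. For any speed with $|\omega|\le\bar\omega$, a restart that begins after $t_b$ with $\nu\le\nu_0$ ends with $E\le\varepsilon$ and $||\psi|-r_0|\le\delta$.*

*Proof.* Count time from the beginning of the restart, and let the two pulses occupy $[t_1,t_2]$ and $[t_3,t_4]$. By Lemma 2, $i=i^*$ on $[1,t_4]$. Let $x=x^\circ$ and $\tilde x=x-x^*$. We write $o(1)$ for quantities that can be made uniformly small by taking first $D$ large and then $\nu_0$ small.

For fixed $D$, the residual $y_x$ is uniformly Lipschitz and $\|y_x\|_2\le\|y_{x^*}\|_2=O(\nu_0)$. Thus $\|y_x\|_\infty=o(1)$. On an interval $[s,t]$ where $i=0$, we have $\frac d{dt}|\psi_x|^2=-2\alpha'|\psi_x|^2+2\dot y_x$. Integration by parts gives

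$$|\psi_x(t)|^2\le e^{-2\alpha_-(t-s)}|\psi_x(s)|^2+4\|y_x\|_\infty .$$

The true flux also decays on such intervals, up to $O(\nu_0)$. Furthermore,

$$\psi_x-\psi=\tilde\zeta-\tilde Rq-\int_0^td_s ,$$

so $\psi_x$ is bounded independently of $D$ once $\nu_0t_4\le1$. Therefore $\psi$ and $\psi_x$ are both $o(1)$ at $t_1$ and at $t_3$. Since $q(t_3)-q(t_1)=Ih_0/2$, we obtain $\tilde R=o(1)$. It follows that $\psi_x-\psi=o(1)$ on $[t_1,t_4]$.

During a pulse, the rotor turns by at most one radian. Variation of constants, with $\cos1>1/2$, gives

$$|\psi(t_2)|,\ |\psi(t_4)|\ge\tfrac14\rho_-Ih_0e^{-\alpha_+h_0}-o(1)\ge4r_1-o(1).$$

Compare the increments of $y_x$ and $y_{x^*}$. On $[t_2,t_2+1]$ this gives $\tilde\alpha\int|\psi|^2=o(1)$, so $\tilde\alpha=o(1)$. On $[t_1,t_2]$ it then gives $\tilde\rho\int\psi\cdot i=o(1)$, while

$$\rho\int_{t_1}^{t_2}\psi\cdot i\,dt\ge\tfrac12|\psi(t_2)|^2-o(1).$$

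So $\tilde\rho=o(1)$. After the update, and throughout the last step of the restart, we thus have $E=o(1)$.

With exact estimates, $i=i^*$ and no disturbances, that last step gives $\dot r=-\alpha(r-r_0)$ from any $r\in[3r_1,\Psi]$. By (8) it ends within $\delta/4$ of $r_0$. The comparison (17) bounds the actual deviation by $\delta/4+C\varepsilon\le\delta$. ∎

### 5.5 Main Result

Fix $\varepsilon$ and $D$ as in Lemmas 5 and 6. The constants have been chosen in the order $(k_1,\Psi)$, $N$, $\gamma$, $(\varepsilon,k_2)$, $D$. They depend only on $r_0,\delta,h$ and the known data in the assumptions. Put $\nu_k=\nu(kH/2)$, and define the total error

$$\mathcal E=|T-T^*|+|\hat\psi-\psi|+|\hat\omega-\omega|+|\hat\theta-\theta|+|i-i^*| .$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. There are $c,C>0$, depending only on the same data, with the following property. Suppose that*

$$n_{k+1}-n_k\in\{0,1\},\qquad n_k/k\to0,\qquad n_k\nu_k\le c\ \text{ for all large }k .$$

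*Then, for every initial motor state and all initial estimates $\hat\psi\in\mathbb C$, $\hat\theta\in\Theta$, there is a deterministic $k_0$ such that the following hold for $k\ge k_0$.*

a) *$\mathbb P(m_k\ge m)\le2^{-m}$ for all integers $0\le m\le k-k_0$. In particular, for large $k$, a restart precedes window $k$ with probability at most $2^{-n_k}$.*

b) *If neither window $k-1$ nor window $k$ is preceded by a restart, then throughout window $k$*

$$\big||\psi|-r_0\big|\le3\delta,\qquad\mathcal E\le C(1+m_{k-1})\nu_k\le Cn_k\nu_k .$$

*In particular, choose $n_k=\lceil2\log_2(k+3)\rceil$ and suppose that $\nu(t)\log t\to0$. Then, almost surely, there are finitely many restarts,*

$$\mathcal E(t)\to0\qquad\text{and}\qquad\limsup_{t\to\infty}|i(t)|\le I .$$

*If $\nu$ vanishes after some time, then almost surely $\mathcal E=0$ after a finite time.*

*Proof.* Take $c\le\min\{\varepsilon,\nu_0\}$. For large $k$, window $k-n_k-1$ starts after both $t_b$ and $kH/2$. From its start onward the disturbance is therefore at most $\nu_k\le c$. We first show that every such window $k$ is regular.

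If $m_k\ge n_k$, a restart precedes it, and Lemma 6 applies.

If $m_k<n_k$, then window $k-m_k-1$ was accepted. No restart has occurred since, because for $k-m_k\le l\le k$,

$$m_l=m_k-(k-l)<n_k-(k-l)\le n_l .$$

By (9) and (10), just after that acceptance we have $E\le C\nu_k$ and $||\psi|-r_0|\le\delta/2+C\nu_k$. The parameter estimates then stay fixed, so by (6) the flux error grows at rate at most $C\nu_k$. Up to the end of window $k$,

$$E\le C(1+m_k)\nu_k\le Cc .\tag{19}$$

Choose $c$ so that $Cc\le\min\{\varepsilon,\delta/2\}$. Then window $k-m_k$ is regular. By Lemma 5 a) and induction, so are the following windows up to $k$.

Thus all windows beyond a deterministic index are regular. By Lemma 5 b), each is rejected with conditional probability at most $1/2$. The event $m_k\ge m$ requires the last $m$ windows to be rejected. This proves a).

Under the hypothesis of b), estimate (19) applies to both windows, and $m_k\le m_{k-1}+1$. The current error is zero at the end of window $k-1$. Since (7) is Lipschitz, the jump of $i^*$ at that time is at most $C(1+m_{k-1})\nu_k$. By Lemma 2, this also bounds $|e|$ throughout window $k$. Now b) follows from Lemma 5 a).

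For the logarithmic sequence, the increments are $0$ or $1$, $n_k\nu_k\to0$, and $\sum2^{-n_k}<\infty$. By a) and the Borel–Cantelli lemma, there are almost surely finitely many restarts. Part b) and $|i^*|\le I$ give the remaining claims. ∎

The two theorems apply to one and the same problem.

**Corollary 1.** *Fix a motor and a constant reference $T^*>0$. There are $\bar I,\bar\omega,M$ with the following property. Consider all speed signals $\omega(t)$ with $|\omega|\le\bar\omega$ and $|\dot\omega|\le M$, and all disturbances with $|d_s(t)|\le1/(1+t)$ and $d_r=0$.*

- *No deterministic controller achieves $T\to T^*$ and $\limsup|i|<\bar I$ for all of them, even with exact knowledge of the motor.*
- *The randomized controller achieves both almost surely for each of them, knowing only $L$ and a box containing $\theta$.*

*Proof.* Fix $r_0,\delta,h$ and put $\bar I=I+1$, which does not depend on any speed bound. Theorem 1 with $\tau=T^*/2$ supplies $\bar\omega$, $M$ and the first claim. Tuning the scheme for this $\bar\omega$ and applying Theorem 2 with $\ell=0$ gives the second. ∎

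The gap can also be quantified for a small disturbance of constant, known size $\nu$. By Theorem 1, a deterministic controller that respects the current limit can be made to lose torque once in every late interval of length $C/\nu$. In the randomized scheme, fix a tolerance $\epsilon$ and take

$$n_k\equiv n=\big\lfloor\min\{c,\epsilon/C\}/\nu\big\rfloor .$$

By Theorem 2, with probability at least $1-2^{1-n}$, each late window follows its predecessor directly and has $\mathcal E\le\epsilon$ throughout. The failure probability per window is thus exponentially small in $1/\nu$.

## 6 Conclusions and Future Works

For the induction motor, the mixed controller-observer problem of [1] has no deterministic solution that is robust to vanishing voltage errors, once the admissible speeds and accelerations are large enough. Under Assumptions 1 and 2, arbitrarily small random flux pulses solve it globally, with unknown resistances and magnetizing inductance. Restarts provide global acquisition, and the random pulses ensure that almost surely only finitely many are needed.

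The positive result establishes solvability and is not a finished drive design. The margin $\gamma$ comes from compactness and is not explicit. Each update requires a polynomial optimization and a polynomial inequality test in five variables. The current loop uses ideal sliding, and no simulations or experiments are reported.

Natural next steps are a recursive estimator with explicit tuning, an unknown leakage inductance, magnetic saturation, and references that remain at zero torque.
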